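# AN ELEMENTARY SPECTRAL ANALYSIS OF THE SAMPLE COVARIANCE MATRIX UNDER TRAINING DATA CONTAMINATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the sample covariance matrix of $N$ Gaussian training vectors of dimension $M$, made of low-rank clutter and white noise, when $N_c$ of them also contain the target. Vallet, Ginolhac, Pascal and Forster described its largest eigenvalues and their eigenvectors when $M$, $N$ and $N_c$ grow proportionally. We give a short, self-contained proof of their theorem. Unitary changes of basis bring the data matrix close to a direct sum of deterministic bidiagonal matrices. Each of these is analysed with the Cauchy–Schwarz inequality and a geometric series. No resolvent, Marchenko–Pastur law or prior result on extreme eigenvalues is needed. We also show that the labelling in the original statement requires an ordering condition, and we give the limits whether or not it holds.

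**Index Terms**— Contaminated Training Data, Spiked Models, Bidiagonalization, LR-ANMF

## 1. INTRODUCTION

A basic task in radar and array processing is to decide whether an observation $\mathbf x\in\mathbb C^M$ contains a target with known unit-norm signature $\mathbf a$. In the Gaussian setting, the two hypotheses are

$$\mathcal H_0:\ \mathbf x\sim\mathcal N_{\mathbb C^M}(\mathbf 0,\mathbf R),\qquad \mathcal H_1:\ \mathbf x\sim\mathcal N_{\mathbb C^M}(\mathbf 0,\mathbf R+\alpha^2\mathbf a\mathbf a^*).$$

We take $\mathbf R=\sum_{k=1}^K\gamma_k\mathbf u_k\mathbf u_k^*+\sigma^2\mathbf I$, with orthonormal clutter directions $\mathbf u_k$. This matrix is estimated by the sample covariance matrix (SCM)

$$\hat{\mathbf R}=\frac1N\sum_{n=1}^N\mathbf y_n\mathbf y_n^*,$$

where the $\mathbf y_n$ are centred circular Gaussian vectors, independent of each other and of $\mathbf x$. Under contamination, $\mathbf y_n$ has covariance $\mathbf R+\rho^2\mathbf a\mathbf a^*$ for $n\le N_c$, and $\mathbf R$ otherwise.

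The effect of one contaminated sample on adaptive detection was analysed by Gerlach [1]. Vallet, Ginolhac, Pascal and Forster [2] treated a positive proportion of such samples, for the low-rank adaptive normalized matched filter (LR-ANMF) [3] and its corrected version [4]. Their main result [2, Th. 2] describes the leading eigenvalues and eigenvectors of $\hat{\mathbf R}$. Its proof is not printed, and is said to be inspired by Benaych-Georges and Nadakuditi [5].

For homogeneous samples, the corresponding phase transition is classical [6–8]. The shortest complete treatments of eigenvalues and eigenvectors that we know are [5] and the version of Paul's argument [8] given by Johnstone and Yang [9]. Both start from the limiting spectral law of the noise and the convergence of its largest eigenvalue. They then use concentration of quadratic forms in the resolvent, locate the zeros of a determinant, and evaluate a Stieltjes-type transform and its derivative. One can bring the contaminated model under [5] by conditioning on the clutter and target amplitudes, but the resulting proof contains all these steps.

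In this paper, they are replaced by two elementary lemmas. The first uses the band reduction of Bloemendal and Virág [10, Sec. 2.2], which extends those of Trotter [11] and Silverstein [12] and was designed to study critical fluctuations. We observe that, at first order, the band matrix splits into separate bidiagonal blocks, one for each spike. The second lemma obtains the noise edge, the threshold, the outlier and its eigenvector overlap from a single inequality and its equality case. The argument relies on the noise being Gaussian, as it is in [2].

The closest earlier argument is the tridiagonal proof by Holcomb and Virág [13] of the transition for the top eigenvalue of a rank-one perturbed Gaussian Wigner matrix. Asymptotically constant bidiagonal matrices also appear in the spike detection method of [14], whose analysis relies on local laws.

The theorem is stated in Section 2 and proved in Section 3. Section 4 recovers the detection results of [2].

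## 2. SPECTRAL BEHAVIOUR OF THE CONTAMINATED SCM

We work in the regime of [2]. The parameters $K$, $\sigma^2>0$, $\rho^2$ and $\gamma_1>\dots>\gamma_K>0$ are fixed, and as $N\to\infty$,

$$\frac MN\to c\in(0,1),\qquad \frac{N_c}N\to\kappa\in(0,1),\qquad |\mathbf a^*\mathbf u_k|^2\to\tau_k\quad(k\le K).$$

Let $\tau=\tau_1+\dots+\tau_K$. Choose a unit vector $\mathbf u_{K+1}$ orthogonal to $\mathbf u_1,\dots,\mathbf u_K$ such that $\mathbf a\in\operatorname{span}(\mathbf u_1,\dots,\mathbf u_{K+1})$, and put

$$\gamma_{K+1}=0,\qquad \tau_{K+1}=1-\tau,\qquad \mathcal T=\{k\le K+1:\tau_k>0\}.$$

This is the set $\mathcal T$ of [2], with $K+1$ adjoined when $\tau<1$. Define

$$\phi(w)=w\Big(1+\frac{\sigma^2c}{w-\sigma^2}\Big),\qquad \psi(w)=\frac{(w-\sigma^2)^2-\sigma^4c}{(w-\sigma^2)(w-\sigma^2+\sigma^2c)},$$

$$\chi(w)=\sum_{k\in\mathcal T}\frac{\tau_k}{\gamma_k+\sigma^2-w}.$$

The function $\phi$ equals $\sigma^2(1+\sqrt c)^2$ at $\sigma^2(1+\sqrt c)$ and is strictly increasing beyond that point. The function $\chi$ increases from $-\infty$ to $+\infty$ between consecutive poles, and from $-\infty$ to $0$ after the largest one. For $k\in\mathcal T$, let $\omega_k$ be the smallest solution of $\chi(w)=-(\kappa\rho^2)^{-1}$ above $\gamma_k+\sigma^2$. These solutions are distinct. For $k\le K+1$, set

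$$(\mu_k,\mathbf w_k)=\begin{cases}\Big(\omega_k,\ \dfrac{(\mathbf R-\omega_k\mathbf I)^+\mathbf a}{\|(\mathbf R-\omega_k\mathbf I)^+\mathbf a\|}\Big)&\text{if }k\in\mathcal T,\\[3mm] (\gamma_k+\sigma^2,\ \mathbf u_k)&\text{if }k\notin\mathcal T,\end{cases}$$

where $^+$ denotes the pseudo-inverse. Set $\mu_k=\sigma^2$ for $k>K+1$, and let $\nu_1\ge\nu_2\ge\cdots$ be the $\mu_k$ in sorted order. The eigenvalues of $\hat{\mathbf R}$ are $\hat\lambda_1\ge\dots\ge\hat\lambda_M$, with orthonormal eigenvectors $\hat{\mathbf u}_j$.

**Theorem 1.** *Let $\rho^2>0$. For every fixed $j$,*

$$\hat\lambda_j\xrightarrow[N\to\infty]{a.s.}\phi\big(\max\{\nu_j,\ \sigma^2(1+\sqrt c)\}\big).\tag{1}$$

*For every $\mu>\sigma^2(1+\sqrt c)$ and all deterministic unit vectors $\mathbf b,\mathbf d\in\mathbb C^M$,*

$$\sum_{j:\,\nu_j=\mu}\mathbf b^*\hat{\mathbf u}_j\hat{\mathbf u}_j^*\mathbf d=\psi(\mu)\sum_{k:\,\mu_k=\mu}\mathbf b^*\mathbf w_k\mathbf w_k^*\mathbf d+o(1)\quad a.s.\tag{2}$$

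If the $\mu_k$ already satisfy

$$\mu_1>\dots>\mu_{K+1},\tag{3}$$

then $\nu_k=\mu_k$ and each sum in (2) has at most one term. This gives every conclusion of [2, Th. 2].

**Corollary 1.** *Assume $\rho^2>0$, $\gamma_K>\sigma^2\sqrt c$ and (3). Almost surely, for $k\le K$,*

$$\hat\lambda_k\to\phi(\mu_k),\qquad \mathbf b^*\hat{\mathbf u}_k\hat{\mathbf u}_k^*\mathbf d=\psi(\mu_k)\,\mathbf b^*\mathbf w_k\mathbf w_k^*\mathbf d+o(1).$$

*The eigenvalue $\hat\lambda_{K+1}$ tends to $\phi(\omega_{K+1})$ if $\tau<1$ and $\omega_{K+1}>\sigma^2(1+\sqrt c)$, and to $\sigma^2(1+\sqrt c)^2$ otherwise. In all cases, $\hat\lambda_{K+2}\to\sigma^2(1+\sqrt c)^2$.*

**Remark 1.** Condition (3) is automatic when $\tau_1,\dots,\tau_K>0$. It is not listed in [2], but the statement printed there fails without it, so no valid case is lost.

If $\mu_k<\mu_{k+1}$ for some $k\le K$, that statement gives $\lim\hat\lambda_k<\lim\hat\lambda_{k+1}$, which is impossible. An example is $K=1$, $\mathbf a\perp\mathbf u_1$ and $\kappa\rho^2>\gamma_1$.

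Otherwise, a failure of (3) is a tie $\mu_k=\mu_{k+1}$, which forces $\tau_k=0<\tau_{k+1}$. Replacing $\kappa$ by any slightly larger $\kappa'$ raises $\omega_{k+1}$ into position $k$, and (2) then gives $\mathbb E|\mathbf u_k^*\hat{\mathbf u}_k|^2\to0$. Let $\kappa'\downarrow\kappa$ slowly enough with $N$. The limit remains $0$ while $N_c/N\to\kappa$, whereas the printed limit is $\psi(\mu_k)>0$.

Theorem 1 covers both situations.

## 3. PROOF OF THEOREM 1

By scaling, we assume $\sigma^2=1$. Fix any integer $r\ge K+2$, and take $N$ large enough that $r<M\le N$. We write $o(1)$ for a scalar, vector or matrix whose norm (spectral, for matrices) tends to zero almost surely.

We use the following form of the law of large numbers. Let $\xi_1,\dots,\xi_n$, with $n\le N$, be independent and centred, with uniformly bounded sixth moments. In the expansion of $\mathbb E|\sum\xi_i|^6$, a term vanishes unless each of its indices occurs at least twice, so this moment is $O(N^3)$. By Markov's inequality,

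$$\mathbb P\Big(\Big|\frac1N\sum_i\xi_i\Big|>\varepsilon\Big)=O(N^{-3}).\tag{4}$$

By the union bound and the Borel–Cantelli lemma, any $O(N)$ such averages are uniformly $o(1)$.

### 3.1. The mean of the SCM

We begin with the usual calculation for a rank-one update [15]. Choose the phases of the $\mathbf u_k$ so that $\mathbf u_k^*\mathbf a\ge0$. Then $\mathbf a=\bar{\mathbf a}+o(1)$, where $\bar{\mathbf a}=\sum_{\ell\in\mathcal T}\sqrt{\tau_\ell}\,\mathbf u_\ell$, and

$$\mathbb E\hat{\mathbf R}=\bar{\mathbf R}+o(1),\qquad \bar{\mathbf R}=\mathbf R+\kappa\rho^2\bar{\mathbf a}\bar{\mathbf a}^*.$$

For $k\le K+1$ outside $\mathcal T$, the vector $\mathbf e_k=\mathbf u_k=\mathbf w_k$ is an eigenvector of $\bar{\mathbf R}$ with eigenvalue $\mu_k$. For $k\in\mathcal T$, the vector

$$\mathbf f_k=(\mathbf R-\omega_k\mathbf I)^+\bar{\mathbf a}=\sum_{\ell\in\mathcal T}\frac{\sqrt{\tau_\ell}\,\mathbf u_\ell}{\gamma_\ell+1-\omega_k}$$

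satisfies $(\bar{\mathbf R}-\omega_k\mathbf I)\mathbf f_k=(1+\kappa\rho^2\chi(\omega_k))\,\bar{\mathbf a}=\mathbf 0$. We put $\mathbf e_k=\mathbf f_k/\|\mathbf f_k\|$. Neither $\|\mathbf f_k\|$ nor $\|(\mathbf R-\omega_k\mathbf I)^+\|$ depends on $N$, so $\mathbf e_k=\mathbf w_k+o(1)$.

Since the $\omega_k$ are distinct, $\mathbf e_1,\dots,\mathbf e_{K+1}$ form an orthonormal basis of $\operatorname{span}(\mathbf u_1,\dots,\mathbf u_{K+1})$. We complete it to an orthonormal basis of $\mathbb C^M$ and use these coordinates from now on. The covariance of each $\mathbf y_n$ differs from $\mathbf I$ only in its upper left $r\times r$ block. Hence

$$\hat{\mathbf R}=\mathbf X\mathbf X^*,\qquad \mathbf X=\frac1{\sqrt N}[\mathbf y_1,\dots,\mathbf y_N]=\begin{bmatrix}\mathbf S\\ \mathbf G\end{bmatrix},$$

where $\mathbf S$ has $r$ rows, and $\mathbf G$ is independent of $\mathbf S$ with i.i.d. $\mathcal N_{\mathbb C}(0,1/N)$ entries. We call any array of such entries *white*. Applying (4) entrywise gives

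$$\mathbf S\mathbf S^*=\operatorname{diag}(\mu_1,\dots,\mu_r)+o(1).\tag{5}$$

The inhomogeneity of the samples plays no further role.

### 3.2. Reduction to bidiagonal blocks

Let $\mathbf B$ be the deterministic $M\times M$ matrix with entries

$$B_{ii}=\sqrt{\mu_i}\quad(i\le r),\qquad B_{ii}=\sqrt{1-i/N},\quad B_{i,i-r}=\sqrt{c(1-i/M)}\quad(i>r),$$

and zeros elsewhere.

**Lemma 1.** *There is a random unitary matrix $\mathbf U=\mathbf I_r\oplus\mathbf U'$ such that $\hat{\mathbf R}=\mathbf U\mathbf B\mathbf B^*\mathbf U^*+o(1)$.*

*Proof.* We carry out the reduction of [10]. First multiply $\mathbf X$ on the right by a unitary matrix, depending only on $\mathbf S$, that turns $\mathbf S$ into $[(\mathbf S\mathbf S^*)^{1/2},\mathbf 0]$. The lower rows remain white. The following therefore holds for $i=r+1$:

> Rows $\ge i$ are white in columns $\ge i-r$ and zero elsewhere. Rows $<i$ are zero in columns $\ge i$.

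For $i=r+1,\dots,M$ in turn, perform two operations.

1. Apply a unitary matrix to rows $i,\dots,M$, mapping the part of column $i-r$ in these rows to $(\text{its norm},0,\dots,0)^T$.
2. Apply a unitary matrix to columns $i,\dots,N$, mapping the part of row $i$ in these columns to $(\text{its norm},0,\dots,0)$.

Each unitary matrix is chosen as a function of the vector being mapped. By independence and unitary invariance, the first operation leaves rows $\ge i$ white in columns $>i-r$. The second leaves rows $>i$ white in those columns. Neither changes rows $<i$, and the displayed property passes to $i+1$.

In the final matrix, row $i>r$ is supported on columns $i-r,\dots,i$. Its two end entries are norms of white vectors of lengths $M-i+1$ and $N-i+1$, and the entries between them are $\mathcal N_{\mathbb C}(0,1/N)$. By (4), the norm of a white vector of length $n\le N$ is $\sqrt{n/N}+o(1)$, uniformly over these $O(N)$ entries, including those with $n=1$.

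Together with (5), this shows that the final matrix differs from $[\mathbf B,\mathbf 0]$ by entries that are uniformly $o(1)$ and lie on $2r$ diagonals. The norm of the difference is at most $2r$ times the largest modulus of its entries, so it is $o(1)$. Since $\|\mathbf B\|$ is bounded and no row operation involves the first $r$ rows, the lemma follows. ∎

The matrix $\mathbf B$ links only indices that are congruent modulo $r$. It is therefore a direct sum of $r$ blocks, the $k$-th one acting on the indices $k,k+r,k+2r,\dots$ This block has the form

$$\mathbf L=\begin{bmatrix}\sqrt\mu&&&\\ q_1&p_1&&\\ &\ddots&\ddots&\\ &&q_n&p_n\end{bmatrix},\qquad 0\le p_j\le1,\quad 0\le q_j\le\sqrt c,$$

with $\mu=\mu_k\ge1$. As $N\to\infty$, we have $n\to\infty$, and $p_j\to1$, $q_j\to\sqrt c$ for each fixed $j$. We index its coordinates by $0,\dots,n$.

### 3.3. Analysis of one block

**Lemma 2.** *Let $\ell_1\ge\ell_2$ be the two largest eigenvalues of $\mathbf L\mathbf L^*$, and let $\mathbf z$ be a unit eigenvector for $\ell_1$. Put $w=\max\{\mu,1+\sqrt c\}$. Then*

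$$\ell_2\le(1+\sqrt c)^2,\qquad \ell_1\to\phi(w).$$

*If $\mu>1+\sqrt c$, then also $|z_0|^2\to\psi(\mu)$.*

*Proof.* Let $\mathbf h$ be a unit vector and put $t=1-|h_0|^2$. Split $\mathbf L$ into its two diagonals and use $\mu\le w$. The triangle and Cauchy–Schwarz inequalities give

$$\|\mathbf L^*\mathbf h\|\le\sqrt{w-(w-1)t}+\sqrt{\frac c{w-1}}\,\sqrt{(w-1)t}\le\sqrt{\Big(1+\frac c{w-1}\Big)w}.$$

Thus $\ell_1\le\phi(w)$. On the hyperplane $h_0=0$, the middle expression is $1+\sqrt c$, so $\ell_2\le(1+\sqrt c)^2$ by the min-max principle.

For the lower bound, fix $s\in(0,1)$ and take $\mathbf h=(\mu^{-1/2},s,s^2,\dots,s^n)^T$. For each $j\ge0$, the coordinate $(\mathbf L^*\mathbf h)_j$ lies in $[0,(1+s\sqrt c)s^j]$ and tends to the upper endpoint. Summing the geometric series, by dominated convergence,

$$\frac{\|\mathbf L^*\mathbf h\|^2}{\|\mathbf h\|^2}\to\frac{\mu(1+s\sqrt c)^2}{1+(\mu-1)s^2},\qquad \frac{|h_0|^2}{\|\mathbf h\|^2}\to\frac{1-s^2}{1+(\mu-1)s^2}.\tag{6}$$

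If $\mu\le1+\sqrt c$, let $s\uparrow1$. The first limit tends to $(1+\sqrt c)^2=\phi(w)$, which proves $\ell_1\to\phi(w)$.

If $\mu>1+\sqrt c$, take $s=\sqrt c/(\mu-1)$. The two limits in (6) are then $\phi(\mu)$ and $\psi(\mu)$. In particular, $\ell_1\to\phi(\mu)>(1+\sqrt c)^2$. With $\theta=|\mathbf z^*\mathbf h|^2/\|\mathbf h\|^2$, the first ratio in (6) is at most $\theta\,\phi(\mu)+(1-\theta)(1+\sqrt c)^2$. This forces $\theta\to1$. Hence $\mathbf z=\mathbf h/\|\mathbf h\|+o(1)$ up to a phase, and $|z_0|^2\to\psi(\mu)$. ∎

### 3.4. Return to the SCM

*Eigenvalues.* By Lemma 2, the largest eigenvalue of the $k$-th block of $\mathbf B\mathbf B^*$ tends to $\phi(\max\{\mu_k,1+\sqrt c\})\ge(1+\sqrt c)^2$. All its other eigenvalues are at most $(1+\sqrt c)^2$. Lemma 1 and Weyl's inequality give (1) for $j\le r$. Since $r$ is arbitrary, (1) is proved.

*Eigenvectors.* Fix $\mu>1+\sqrt c$. The sets $\mathcal I=\{k:\mu_k=\mu\}$ and $\mathcal J=\{j:\nu_j=\mu\}$ have the same size, and we may assume they are nonempty. Let $\hat{\mathbf P}=\sum_{j\in\mathcal J}\hat{\mathbf u}_j\hat{\mathbf u}_j^*$, and let $\mathbf Q$ project onto the first $r$ coordinates.

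For $k\in\mathcal I$, extend the leading eigenvector of the $k$-th block by zeros and multiply it by $\mathbf U$. The resulting vectors $\mathbf z_k$ are orthonormal. With suitable phases, Lemmas 1 and 2 give

$$(\hat{\mathbf R}-\phi(\mu)\mathbf I)\,\mathbf z_k=o(1),\qquad \mathbf Q\mathbf z_k=\sqrt{\psi(\mu)}\,\mathbf e_k+o(1).$$

By (1) and the ordering of the eigenvalues, all $\hat\lambda_j$ with $j\notin\mathcal J$ eventually stay at least a fixed positive distance from $\phi(\mu)$. Expanding the first relation in the basis $(\hat{\mathbf u}_j)$ therefore gives $(\mathbf I-\hat{\mathbf P})\mathbf z_k=o(1)$. This is the standard gap argument [16]. Since $|\mathcal I|=|\mathcal J|$,

$$\Big\|\hat{\mathbf P}-\sum_{k\in\mathcal I}\mathbf z_k\mathbf z_k^*\Big\|_F^2=2\sum_{k\in\mathcal I}\|(\mathbf I-\hat{\mathbf P})\mathbf z_k\|^2=o(1).$$

Recalling that $\mathbf e_k=\mathbf w_k+o(1)$, we obtain

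$$\mathbf Q\hat{\mathbf P}\mathbf Q=\psi(\mu)\sum_{k\in\mathcal I}\mathbf w_k\mathbf w_k^*+o(1).\tag{7}$$

It remains to remove $\mathbf Q$. Since $\mathbf X$ has a density and $M\le N$, the eigenvalues of $\hat{\mathbf R}$ are almost surely simple. The law of $\hat{\mathbf R}$, and hence that of $\hat{\mathbf u}_j\hat{\mathbf u}_j^*$, is invariant under conjugation by $\mathbf I_r\oplus\mathbf V$ for every unitary $\mathbf V$. A coordinate of a uniform unit vector in $\mathbb C^m$ has fourth absolute moment $2/(m(m+1))$. Averaging over a Haar-distributed $\mathbf V$ thus gives

$$\mathbb E\,|\mathbf b^*(\mathbf I-\mathbf Q)\hat{\mathbf u}_j|^4\le\frac2{(M-r)^2}.$$

This is summable in $N$, so $\mathbf b^*\hat{\mathbf u}_j=\mathbf b^*\mathbf Q\hat{\mathbf u}_j+o(1)$, and likewise for $\mathbf d$. Therefore $\mathbf b^*\hat{\mathbf P}\mathbf d=\mathbf b^*\mathbf Q\hat{\mathbf P}\mathbf Q\mathbf d+o(1)$, and (7) proves (2). ∎

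## 4. PERFORMANCE ANALYSIS OF THE TWO DETECTORS

We now deduce [2, Props. 1 and 2]. Let $\hat{\boldsymbol\Pi}=\mathbf I-\sum_{k\le K}\hat{\mathbf u}_k\hat{\mathbf u}_k^*$. For a unit test signature $\mathbf b$, the statistics of [3] and [4] are

$$T=\frac{2M|\mathbf b^*\hat{\boldsymbol\Pi}\mathbf x|^2}{\|\hat{\boldsymbol\Pi}\mathbf b\|^2\|\hat{\boldsymbol\Pi}\mathbf x\|^2},\qquad \tilde T=\frac{2|\mathbf b^*\hat{\boldsymbol\Pi}\mathbf x|^2}{\hat\beta},$$

where

$$\hat\beta=\hat\sigma^2\|\hat{\boldsymbol\Pi}\mathbf b\|^2+\sum_{k\le K}(\hat\mu_k-\hat\sigma^2)\frac{(1-\hat\psi(\hat\mu_k))^2}{\hat\psi(\hat\mu_k)}|\mathbf b^*\hat{\mathbf u}_k|^2.$$

Here $\hat\sigma^2$ is the mean of $\hat\lambda_{K+1},\dots,\hat\lambda_M$, and $\hat\phi,\hat\psi$ are $\phi,\psi$ with $\hat\sigma^2$ in place of $\sigma^2$. The number $\hat\mu_k$ is the solution of $\hat\phi(\hat\mu_k)=\hat\lambda_k$ above $\hat\sigma^2(1+\sqrt c)$, which almost surely exists for large $N$ under the assumptions below. Put $\boldsymbol\Xi=\mathbf I-\sum_{k\le K}\psi(\mu_k)\mathbf w_k\mathbf w_k^*$ and

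$$\eta=\sigma^2\mathbf b^*\boldsymbol\Xi\mathbf b+\sum_{k\le K}\gamma_k|\mathbf b^*\boldsymbol\Xi\mathbf u_k|^2+\alpha^2|\mathbf b^*\boldsymbol\Xi\mathbf a|^2,$$

$$\beta=\sigma^2\mathbf b^*\boldsymbol\Xi\mathbf b+\sum_{k\le K}(\mu_k-\sigma^2)(1-\psi(\mu_k))^2|\mathbf b^*\mathbf w_k|^2,$$

with $\alpha=0$ under $\mathcal H_0$.

**Proposition 1** ([2])**.** *Under the assumptions of Corollary 1, both $(\sigma^2\mathbf b^*\boldsymbol\Xi\mathbf b)\,T/\eta$ and $\beta\,\tilde T/\eta$ converge in distribution to $\chi^2(2)$.*

The normalization of $T$ in [2] contains a further $O(1/M)$ term, which does not affect the limit.

*Proof.* Given the training data, $\mathbf b^*\hat{\boldsymbol\Pi}\mathbf x$ is circular Gaussian with variance $\hat\eta=\mathbf b^*\hat{\boldsymbol\Pi}(\mathbf R+\alpha^2\mathbf a\mathbf a^*)\hat{\boldsymbol\Pi}\mathbf b$. So $2|\mathbf b^*\hat{\boldsymbol\Pi}\mathbf x|^2/\hat\eta$ is exactly $\chi^2(2)$. Under the same conditioning, $\|\hat{\boldsymbol\Pi}\mathbf x\|^2/M$ has mean $\sigma^2+O(1/M)$ and variance $O(1/M)$.

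Applying (4) to the rows of $\mathbf X$ gives $M^{-1}\operatorname{tr}\hat{\mathbf R}\to\sigma^2$. Corollary 1 then yields $\hat\sigma^2\to\sigma^2$, $\hat\mu_k\to\mu_k$, and

$$\hat\eta=\eta+o(1),\qquad \hat\beta=\beta+o(1),\qquad \|\hat{\boldsymbol\Pi}\mathbf b\|^2=\mathbf b^*\boldsymbol\Xi\mathbf b+o(1).$$

The three deterministic terms stay away from zero, because the $\mathbf w_k$ are asymptotically orthonormal and $\psi(\mu_k)<1$. Slutsky's lemma completes the proof. ∎

## 5. CONCLUSION

We have proved the spectral theorem of [2] from unitary invariance, moment bounds and elementary linear algebra. Contamination affects the limits only through the mean of the SCM. Each spike of that mean gives one bidiagonal block, and a geometric test vector produces both $\phi$ and $\psi$. The same proof covers crossing and coinciding spikes, clutter below the threshold, and the eigenvector of the additional outlier that the target can create.
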